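# Four Views Determine an Unknown Scene through Generic Unknown Waves

Claude

*Autonomous unpublished manuscript*

**Abstract** A wavy water surface hides the shape and the undistorted appearance of the scene behind it. Existing guarantees for estimating such distortions rely on a known template or reference pattern. We prove a global uniqueness theorem that uses neither. Suppose each ray meets one smooth refracting or reflecting interface, and exact dense correspondences are given on a patch free of caustics and grazing rays. If the interfaces are generic, four views determine the 3D scene, the four interfaces, the camera calibrations and the refractive indices, up to one scale. The scene may be any smooth surface, and may move and bend without stretching between views. Three views suffice if the scene is known to be an intrinsically flat sheet, and one if its intrinsic metric is known. On small analytic patches the numbers four and three cannot be lowered. Gaussian waves with squared-exponential initial covariance are almost surely generic at distinct times. Finally, estimation at a generic point reduces to an optimization problem of fixed size, which is Hölder stable on compact search sets. We do not compute that size.

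## 1 Introduction

Images taken through moving water, or of a reflection in a curved surface, mix two unknown shapes: that of the scene and that of the interface. Separating them matters for underwater surveying, wave measurement and the inspection of specular objects. Tian and Narasimhan [16] showed that, under Lipschitz and sampling conditions, the distortion of a *known* template can be estimated globally. They applied this to water and to cloth. Their underwater template was photographed through still water, which is rarely possible outside a laboratory.

Without a template, registration only relates distorted images to one another. Three kinds of method go further. *First*, statistical methods average over many frames and assume that the distortion is centered. *Second*, triangulation methods introduce a reference pattern of known position. *Third*, optimization methods fit the scene and the water together. These produce convincing reconstructions, but leave open whether a different scene, seen through different waves, could fit the same data.

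In this work we settle that question for generic interfaces, under the exact law of refraction or reflection (Theorems 2 and 3).

| Known about the scene | Views that suffice | Remaining ambiguity |
|---|---|---|
| It does not stretch between views | 4 | one scale |
| It is also intrinsically flat | 3 | one scale |
| Its intrinsic metric is given | 1 | none |

In every row the interfaces, the refractive indices, and the pose and calibration of each camera are unknown. The camera need not move. Only the true interfaces must be generic, and the competing explanation need not be close to the truth.

The intuition is a count of functions. A false scene offers three free functions of two variables, whereas four generic interfaces carry four. At least one interface is therefore still generic after the false scene has been chosen. Our main technical result, Theorem 1, shows that such an interface rules the false scene out.

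The analysis assumes that **(a)** each ray meets a single interface, **(b)** exact dense correspondences are available on a connected patch, and **(c)** the surfaces are smooth, with no caustics or grazing rays on the patch. The results are theoretical, and we report no experiments.

## 2 Related Work

**Known templates and patterns.** Data-driven descent [16] and its hierarchical version [17] estimate a warp of a known template. Kutulakos and Steger [8] analyze when light paths can be triangulated from known viewpoints and reference points. Morris and Kutulakos [11] recover water from stereo views of a known pattern. Liu et al. [9] use integrability to determine a mirror from one calibrated view of a known target, and Sulc et al. [15] reconstruct a refracting surface over a known background. Our one-view result needs neither the calibration nor the 3D shape of the target.

**Unknown scenes.** Murase [12] and Alterman et al. [1] use the statistics of many frames. Qian et al. [14] recover water and scene with a camera array. The closest setting is that of Xiong and Heidrich [19], who recover both from a single stationary camera by numerical optimization. We know of no earlier uniqueness theorem for that problem. Isometric structure from motion, without an interface, is studied in [13].

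**Gravitational lensing.** In the planar thin-lens model, the local maps between three images of a source generically determine reduced shears and convergence ratios. This is due to Tessore; see [18]. Section 6.2 uses the same curl-free principle with an additional unknown depth.

**Tools.** Defining genericity by algebraic independence is standard in rigidity theory [6]. Differential algebra [7] has long been used for identifiability in control [10]. Steps 1 and 2 of Appendix A adapt the idea of Bäcklund's theorem [3], that transformations preserving higher-order tangency reduce to first-order ones.

## 3 Distortion Model

### 3.1 Views and configurations

Scene points are labelled by $s=(s_1,s_2)$ in a connected open set $U\subset\mathbb R^2$. We write $\partial_j=\partial/\partial s_j$. The *$m$-jet* of a function is the list of its derivatives of order at most $m$ at a point.

**Definition 1 (View)** A view is a tuple $(A,n,Y,P)$, expressed in the frame of a camera centered at the origin.

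- The calibration matrix $A$ is upper triangular with positive diagonal and $A_{33}=1$.
- The relative refractive index is $n>0$.
- The smooth maps $Y,P:U\to\mathbb R^3$, with $Y(s)\ne P(s)$, give the scene point and the point where its ray meets the interface.

Put $r=|P|$, $\ell=|Y-P|$, $v=(Y-P)/\ell$ and $N=P/r-nv$. We require Snell's law,

$$N\cdot\partial_1P=N\cdot\partial_2P=0. \tag{1}$$

The scene point appears at the pixel $x(s)\in\mathbb R^2$ given by

$$AP=z\,(x,1)^T,\qquad z>0. \tag{2}$$

We exclude caustics and grazing rays by requiring

$$\det Dx\neq0,\qquad N\cdot v\ne0,\qquad \det(\partial_1Y,\partial_2Y,v)\ne0. \tag{3}$$

For $n=1$, Eqns. (1) and (3) describe a mirror.

**Definition 2 (Configuration)** A configuration consists of $k$ views $(A_i,n_i,Y_i,P_i)$ whose scenes have a common intrinsic metric $g$:

$$\partial_jY_i\cdot\partial_lY_i=g_{jl}\qquad(i=1,\dots,k). \tag{4}$$

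It is *flat* if $g$ has zero Gaussian curvature, as for a plane or bent paper. It is *rigid* if the $Y_i$ differ by orientation-preserving rigid motions. Its *data* are $x_1,\dots,x_k$.

Registration supplies the local pixel-to-pixel maps $x_i\circ x_1^{-1}$. Two explanations of the same maps can be given common labels, so treating the $x_i$ as data loses nothing.

### 3.2 The optical length

For a view, define

$$L=r+n\ell,\qquad a_j=-\frac n\ell\big(\partial_jY-(v\cdot\partial_jY)v\big),\qquad S_{jl}=a_j\cdot\partial_lP .$$

**Lemma 1** *(a) The vectors $N,a_1,a_2$ form a basis, and $N\cdot P\ne0$.*

*(b) The matrix $S$ is symmetric, and*

$$\partial_jL=n\,v\cdot\partial_jY,\qquad S_{jl}=\partial_j\partial_lL-n\,v\cdot\partial_j\partial_lY+a_j\cdot\partial_lY. \tag{5}$$

*(c) The three equations $r+n\ell=L$ and $n\,v\cdot\partial_jY=\partial_jL$ have an invertible Jacobian with respect to $P$.*

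*Proof* By Eqn. (3), $a_1,a_2$ span $v^\perp$ and $N\notin v^\perp$. Since $\det Dx\neq0$, the vectors $P,\partial_1P,\partial_2P$ are independent. Eqn. (1) and $N\neq0$ then give $N\cdot P\neq0$.

Next, $\partial_jL=N\cdot\partial_jP+n\,v\cdot\partial_jY$, which gives the first identity in Eqn. (5). Differentiating it gives the second, whose right side is symmetric. The Jacobian in (c) has rows $N,a_1,a_2$. □

Thus, for a given scene, $L$ locally determines the interface. Any nearby function $L$ also defines a view, because the equations in (c) imply Eqn. (1). So $L$ is a free coordinate for the interface.

**Definition 3 (Generic interfaces)** For $s_0\in U$, let $\Bbbk$ be the field generated over $\mathbb Q$ by the $n_i$ and the Taylor coefficients of the $Y_i$ at $s_0$. The point $s_0$ is *generic* if the Taylor coefficients of $L_1,\dots,L_k$ at $s_0$ are algebraically independent over $\Bbbk$. A configuration *has generic interfaces* if its generic points are dense in $U$.

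It is enough that this holds for one labelling of the scene. Section 7 verifies it for random waves over any fixed scene.

## 4 Uniqueness for a Single View

### 4.1 The intuition

Suppose a false scene can account for an interface about which it carries no information. Then it must account for all nearby interfaces. This produces a rule converting true light paths into false ones, and the rule turns out not to depend on the scene point.

The distance $\ell=|Y-P|$ is a square root whose branch locus moves with the scene point. A rule that is independent of the scene point cannot distinguish $\ell$ from $-\ell$. Each identity therefore splits in two, and the resulting equations leave only a change of scale.

### 4.2 Formal views

We make this precise using Taylor series. Let $\mathsf R$ be a real closed field; only $\mathsf R=\mathbb R$ is needed before Section 6. Let $\Omega$ be the fraction field of $\mathsf R[[s_1,s_2]]$. The elements of $\Omega$ killed by both $\partial_j$ are exactly those of $\mathsf R$.

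*Formal* views and configurations are defined as above, with power series in place of functions and with inequalities imposed on constant terms. Lemma 1 and the definition of a generic point carry over.

A *differential subfield* $\mathcal K\subset\Omega$ is one closed under the $\partial_j$. We write $\mathcal K\langle f\rangle$ for the field generated over $\mathcal K$ by $f$ and all its derivatives. A family is *differentially independent* over $\mathcal K$ if all its derivatives are algebraically independent over $\mathcal K$. A single element is *differentially transcendental* if it has this property, and *differentially algebraic* otherwise.

We use the following facts [7, Ch. II].

- All maximal differentially independent families in an extension have the same size, the *differential transcendence degree*. Such a family can be chosen from any generating set.
- This degree is additive in towers.
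- An extension generated by differentially algebraic elements has degree zero. A differentially independent family remains so over such an extension.

**Theorem 1 (Uniqueness for one view.)** *Let $(A,n,Y,P)$ and $(A',n',Y',P')$ be formal views with the same $x$. Let $\mathcal K\subset\Omega$ be a differential field containing $\mathsf R$ and the coordinates of $Y$ and $Y'$. If $L$ is differentially transcendental over $\mathcal K$, then for some positive $\lambda\in\mathsf R$,*

$$A'=A,\qquad n'=n,\qquad Y'=\lambda Y,\qquad P'=\lambda P .$$

The proof is in Appendix A.

## 5 Global Uniqueness for an Unknown Scene

### 5.1 The main theorem

**Theorem 2 (Global uniqueness.)** *Take a configuration of $k$ views with generic interfaces, and any second configuration, marked by primes, with the same data. Assume one of the following:*

*(i) $k\ge4$;*

*(ii) $k\ge3$ and the second configuration is flat;*

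*(iii) $k\ge1$ and $g'=g$.*

*Then there is a constant $\lambda>0$ such that, for all $i$ and throughout $U$,*

$$A_i'=A_i,\qquad n_i'=n_i,\qquad Y_i'=\lambda Y_i,\qquad P_i'=\lambda P_i. \tag{6}$$

*In case (iii), $\lambda=1$.*

For a rigid scene, the motions between the $Y_i$ are the relative camera poses. These are therefore determined too, with translations scaled by $\lambda$.

**Lemma 2** *If $0$ is a generic point of a formal configuration, then $L_1,\dots,L_k$ are differentially independent over $\mathcal K_0=\mathsf R\langle Y_1,\dots,Y_k\rangle$.*

*Proof* Suppose there is a relation over $\Bbbk\langle Y_1,\dots,Y_k\rangle$. Clearing denominators gives a nonzero polynomial in finitely many $\partial^\alpha L_i$, with coefficients in $\Bbbk[[s]]$. Choose a monomial $s^\beta$ of least degree occurring in these coefficients. It multiplies a nonzero polynomial $\Pi$ over $\Bbbk$.

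After the series $L_i$ are substituted, the coefficient of $s^\beta$ is $\Pi\big((\partial^\alpha L_i(0))\big)$. This is nonzero by genericity, a contradiction. Finally, $\mathcal K_0$ is obtained by adjoining constants, which are differentially algebraic. □

**Lemma 3** *Each coordinate $f$ of a formal immersion $Y$ with metric $g$ is differentially algebraic over $\mathsf R\langle g\rangle$.*

*Proof* Let $\nu$ be the corresponding coordinate of the unit normal. The covariant Hessian of $f$ is $\nu$ times the second fundamental form, and $|\nabla f|_g^2=1-\nu^2$. Taking determinants gives Darboux's equation

$$\det(\nabla_g^2f)=K_g\,\det g\,\big(1-|\nabla f|_g^2\big),$$

where $K_g$ is the Gaussian curvature. Its coefficients lie in $\mathsf R\langle g\rangle$, and the monomial $\partial_1^2f\,\partial_2^2f$ has coefficient one. □

**Lemma 4** *Theorem 2 holds for formal configurations over any real closed field, if $0$ is a generic point of the first configuration.*

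*Proof* Let $\mathcal K=\mathcal K_0\langle Y_1',\dots,Y_k'\rangle$. By Lemma 3, its differential transcendence degree over $\mathcal K_0$ equals that of $\mathcal K_0\langle g'_{11},g'_{12},g'_{22}\rangle$. This is at most three. In case (ii) it is at most two, because $K_{g'}=0$ is a nontrivial differential relation. In case (iii) it is zero. In each case it is less than $k$.

By Lemma 2, the $L_i$ cannot all be differentially algebraic over $\mathcal K$. So Theorem 1 applies to at least one view and gives $g'=\lambda^2g$.

Now $g'$ has entries in $\mathcal K_0$, and Lemma 3 shows that $\mathcal K$ has degree zero over $\mathcal K_0$. Hence *every* $L_i$ is differentially transcendental over $\mathcal K$. Theorem 1 applies to every view, and $g'=\lambda^2g$ makes all the scales equal to $\lambda$. □

*Proof of Theorem 2* Apply Lemma 4 to the Taylor series at each generic point. This gives $A'_i=A_i$ and $n'_i=n_i$. At each such point the smooth function $\lambda(s)=r_1'(s)/r_1(s)$ has zero gradient and satisfies Eqn. (6). These identities extend to $U$ by continuity. As $U$ is connected, $\lambda$ is constant. □

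### 5.2 The number of views

Theorem 2 applies to arbitrarily small patches. In that setting its counts are optimal, even for rigid scenes and known cameras.

**Theorem 3 (Fewer views do not suffice.)** *Let $s_0$ be a generic point of a real-analytic rigid configuration. Suppose that $k=3$, or that $k=2$ and the scene is planar. Then there is an infinite-dimensional family of rigid configurations, each defined near $s_0$, with the same data, calibrations, poses and indices. No two of their labelled scenes are related by an orientation-preserving similarity. In the second case all the scenes are planar.*

The proof is in Appendix B.

## 6 Estimation

### 6.1 A problem of fixed size

Although the surfaces have infinitely many degrees of freedom, a fixed number of derivatives suffices at each generic point.

Let $\mathcal M_m$ be the set of tuples $\mu=(A_i,n_i,Y_i,P_i)_{i\le4}$ in which $Y_i,P_i$ are polynomial maps of degree at most $m$. We require the inequalities of Definition 1 at $s=0$, and Eqns. (1) and (4) up to $O(|s|^m)$. This set is semialgebraic, and contains the Taylor polynomials of every four-view configuration at every point.

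Let $\pi(\mu)$ be the $m$-jets of the $x_i$. Let $\theta(\mu)$ list the $A_i$, the $n_i$, and the 1-jets of $Y_i/r_1(0)$ and $P_i/r_1(0)$. Both maps are continuous and semialgebraic. Call $\mu$ *generic* if the entries of the $m$-jets of the $L_i$ are algebraically independent over the field generated by the $n_i$ and the coefficients of the $Y_i$.

**Algorithm 1** Estimation at a point

> INPUT A measured jet $\hat\pi$ and a compact semialgebraic search set $\mathcal N\subset\mathcal M_m$.
>
> Find a global minimizer $\hat\mu\in\mathcal N$ of $|\pi(\hat\mu)-\hat\pi|$ by real quantifier elimination.
>
> OUTPUT $\theta(\hat\mu)$.

**Theorem 4 (Finite order and stability.)** *There is an absolute integer $m$ such that, for every generic $\mu\in\mathcal M_m$:*

*(a) If $\mu'\in\mathcal M_m$ and $\pi(\mu')=\pi(\mu)$, then $\theta(\mu')=\theta(\mu)$.*

*(b) If $\mu\in\mathcal N$, there are $C,\alpha>0$, depending on $\mu$ and $\mathcal N$, such that $|\hat\pi-\pi(\mu)|\le\epsilon$ implies $|\theta(\hat\mu)-\theta(\mu)|\le C\epsilon^\alpha$.*

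*Proof* Suppose (a) has a counterexample $(\mu_m,\mu'_m)$ for every $m$. Let $\mathsf R$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on these $m$. It is real closed. Taking the class of each sequence of coefficients gives two formal configurations over $\mathsf R$. Indeed, each coefficient equation holds for all large $m$, and the inequalities hold for all $m$. The two configurations have equal data and different $\theta$.

The first is generic at $0$. To see this, take an integer polynomial $\Pi(y,l)$ in finitely many scene coefficients and indices $y$ and optical-length coefficients $l$. The statement "$\Pi(y,\cdot)$ is the zero polynomial, or $\Pi(y,l)\neq0$" holds for all large $m$. It therefore holds in $\mathsf R$. This contradicts Lemma 4 and proves (a).

For (b), we use the Łojasiewicz inequality [4, Cor. 2.6.7]. If $f_1,f_2\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $f_2\le Cf_1^\alpha$ for some $C,\alpha>0$. By (a), this applies to $f_1=|\pi(\cdot)-\pi(\mu)|$ and $f_2=|\theta(\cdot)-\theta(\mu)|$ on $\mathcal N$. Minimality gives $f_1(\hat\mu)\le2\epsilon$. □

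The proof gives no value for $m$, and we do not claim that Algorithm 1 is practical.

### 6.2 A linear method for small slopes

In the first-order model of [16], the problem becomes linear. Consider a fixed orthographic camera above water of height $h_i$. Let $y(s)$ be the horizontal position of a scene point, and let the depth factor $\eta(s)>0$ vary over the scene:

$$y=x_i+\eta\,\nabla h_i(x_i). \tag{7}$$

Put $Z=(y,1)/\eta$, which is unknown, and $X_i=(x_i,-|x_i|^2/2)$, which is measured.

**Proposition 1** *Under Eqn. (7),*

$$\partial_1Z\cdot\partial_2X_i-\partial_2Z\cdot\partial_1X_i=0\qquad(i=1,\dots,k). \tag{8}$$

*Suppose $y$ is a local diffeomorphism, and the $k\times6$ matrix with rows $(\partial_2X_i,-\partial_1X_i)$ has rank five on a dense subset of $U$. Then the smooth solutions of Eqn. (8) are exactly $aZ+b$, with constant $a\in\mathbb R$ and $b\in\mathbb R^3$.*

*Proof* Eqn. (7) gives $d(h_i\circ x_i)=Z\cdot dX_i$. Its exterior derivative is Eqn. (8). For another solution $Z'$, the rank condition and continuity give $dZ'=a\,dZ$ with $a$ smooth. Hence $da\wedge dZ=0$. Since $dZ$ has rank two, $a$ is constant. The converse is immediate. □

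Under the rank condition, least squares on Eqn. (8) is thus a convex problem that recovers the scene up to four constants.

## 7 Application: Imaging through Water

We now verify genericity for a continuum version of the wave simulator in [16]. Let the water height $h(\xi,t)$, $\xi\in\mathbb R^2$, solve $h_{tt}=c^2\Delta h$ with $c>0$. Let $h(\cdot,0)-h_0$ and $h_t(\cdot,0)$ be independent centered Gaussian fields. Their covariances are positive multiples of $\exp(-|\xi-\xi'|^2/2\sigma^2)$.

**Theorem 5 (Random waves are generic.)** *Fix the scenes, cameras, poses, indices and times $t_1,\dots,t_k$. Consider configurations with these ingredients, on any subpatch, whose $i$-th interface is the graph of $h(\cdot,t_i)$. If two times coincide, assume those views see each scene point through different points of the water. Almost surely, every such configuration has generic interfaces.*

The proof is in Appendix C.

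In particular, take four video frames from a stationary camera, at any four fixed distinct times. Almost surely their correspondences determine the scene and the water, up to scale, on every connected patch satisfying Definition 1. The scene may be a rigid seabed or a moving inextensible cloth. The competing explanation need not obey the wave equation.

## 8 Failure Cases

Some genericity is necessary. With a fixed camera and still water, each scene point can slide along its refracted ray without changing the data.

Uniqueness also does not imply good conditioning. In the first-order model, replacing $Z$ by a nearby $aZ+b$ and $h_i$ by $ah_i+b\cdot(x,-|x|^2/2)$ preserves the data for any number of views. This suggests that some parameters of the exact model are poorly conditioned for gentle waves and a narrow field of view.

Rays crossing several unknown interfaces, and volumetric turbulence, are outside our model.

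## 9 Future Work

The main remaining tasks are to compute the order $m$ in Theorem 4, to bound its constants in terms of wave slope, and to find an efficient global solver for the exact model. It is also open how to replace given correspondences by raw grayscale video. Methods such as [5] suggest that the intensities alone contain much of the needed information.

## Appendix A: Proof of Theorem 1

For a subfield $\mathcal F\subset\Omega$, let $\overline{\mathcal F}$ denote the elements of $\Omega$ that are algebraic over it. We use two facts valid in characteristic zero. Derivations extend uniquely to algebraic extensions. If an element is killed by such an extended derivation, so are the coefficients of its monic minimal polynomial.

Put $H=A'^{-1}A$ and $\rho=z'/z$, so that $P'=\rho HP$. Define

$$\Gamma=\frac{N}{N\cdot P},\qquad \Gamma'=\frac{H^TN'}{N'\cdot HP}.$$

Then $\Gamma\cdot P=\Gamma'\cdot P=1$, and Snell's law for the second view reads

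$$\partial_j\rho=-\rho\,\Gamma'\cdot\partial_jP. \tag{9}$$

Let $\mathcal F_m=\mathcal K(\partial^\alpha L:|\alpha|\le m)$. By Eqn. (5), the three algebraically independent elements $L,\partial_1L,\partial_2L$ lie in $\overline{\mathcal K(P)}$. Hence the coordinates of $P$ are algebraically independent over $\mathcal K$, and $\overline{\mathcal K(P)}=\overline{\mathcal F_1}$.

Again by Eqn. (5), $S$ differs from the Hessian of $L$ by a matrix over $\overline{\mathcal F_1}$. If $N^*,a_1^*,a_2^*$ is the basis dual to $N,a_1,a_2$, then

$$\partial_lP=\sum_jS_{jl}\,a_j^*,\qquad a_j^*\in\overline{\mathcal F_1}^{\,3}. \tag{10}$$

Set $\mathcal E=\overline{\mathcal K(P,\rho)}$. It contains $r,r',\ell,\ell'$ and the coordinates of $\Gamma$ and $\Gamma'$.

**Step 1. Varying the scene point alone.** We claim that $S_{11},S_{12},S_{22}$ are algebraically independent over $\mathcal E$. We also claim that $\mathcal E$ has commuting derivations $\delta_1,\delta_2$ with

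$$\delta_j|_{\mathcal K}=\partial_j,\qquad\delta_jP=0,\qquad\delta_j\rho=0. \tag{11}$$

If $\rho$ is transcendental over $\mathcal F_2$, then $P$, $\rho$ and the three entries of $S$ are algebraically independent over $\mathcal K$. Define $\delta_j$ on $\mathcal K(P,\rho)$ by differentiating coefficients, and extend it to $\mathcal E$. Both claims follow.

Otherwise $\rho\in\overline{\mathcal F_2}$, and Eqns. (9) and (10) give $\partial_1\rho\in\overline{\mathcal F_2}$. Writing $L_\alpha=\partial^\alpha L$, the chain rule gives

$$\partial_1\rho-\sum_{|\alpha|=2}\frac{\partial\rho}{\partial L_\alpha}\,\partial_1L_\alpha\in\overline{\mathcal F_2}.$$

The three third derivatives $\partial_1L_\alpha$ are algebraically independent over $\overline{\mathcal F_2}$, so their coefficients vanish. Thus $\rho\in\overline{\mathcal F_1}$ and $\mathcal E=\overline{\mathcal F_1}$, which proves the first claim.

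Define $\delta_j$ on $\mathcal K(P)$ by differentiating coefficients, and extend it to $\mathcal E$. The chain rule and Eqn. (9) give

$$\delta_j\rho=-(\nabla_P\rho+\rho\Gamma')\cdot\partial_jP .$$

The left side is in $\mathcal E$. By Eqn. (10), the right side is a homogeneous linear form over $\mathcal E$ in the entries of $S$. Both sides therefore vanish, which proves Eqn. (11).

**Step 2. Comparing the two normals.** Let $\mathcal C\subset\mathcal E$ be the field of elements killed by both $\delta_j$. It contains $\rho,r,r'$ and the coordinates of $P$ and $P'$. Direct differentiation gives $\delta_jN=a_j$ and $\delta_jN'=a'_j$.

By Lemma 1(a), both $\{\delta_1\Gamma,\delta_2\Gamma\}$ and $\{\delta_1\Gamma',\delta_2\Gamma'\}$ are bases of $P^\perp$. Write $\delta_j\Gamma'=\sum_lB_{jl}\,\delta_l\Gamma$, with $B$ invertible over $\mathcal E$. Eqns. (1) and (9) give

$$\delta_j\Gamma\cdot\partial_lP=\frac{S_{jl}}{N\cdot P},\qquad \delta_j\Gamma'\cdot\partial_lP=\frac{S'_{jl}}{N'\cdot P'} .$$

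Since $S'$ is symmetric, so is $BS$. That is,

$$B_{11}S_{12}+B_{12}S_{22}=B_{21}S_{11}+B_{22}S_{12}.$$

Step 1 forces $B=\kappa I$ with $\kappa\neq0$. As the $\delta_j$ commute, $(\delta_2\kappa)\delta_1\Gamma=(\delta_1\kappa)\delta_2\Gamma$. Hence $\kappa\in\mathcal C$ and $\Gamma'-\kappa\Gamma\in\mathcal C^3$.

To make this explicit, put $Q=H^TH$, $q=P\cdot QP$, $W=H^TY'$, and

$$u=Y-\frac{Y\cdot P}{r^2}P,\qquad w=W-\frac{W\cdot P}{q}QP,$$

$$D=\frac{r\ell}{n}+r^2-Y\cdot P,\qquad D'=\frac{r'\ell'}{n'}+r'^2-Y'\cdot P'.$$

Here $D=\ell\,(N\cdot P)/n\ne0$, and likewise $D'\ne0$. Substitution shows that $\Gamma=P/r^2-u/D$ and $\Gamma'=QP/q-\rho w/D'$. Therefore

$$b:=\frac{\kappa u}{D}-\frac{\rho w}{D'}\in\mathcal C^3. \tag{12}$$

**Step 3. The length $\ell$ is not in the compositum $\mathcal K\mathcal C$.** Let $\tau$ be the list $(P,\rho)$ in the first case of Step 1, and the list $P$ in the second. It is a transcendence basis of $\mathcal E$ over $\mathcal K$.

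First, $\mathcal K(\tau)\cap\mathcal C=\mathsf R(\tau)$. Indeed, write an element of the intersection as a reduced fraction $p_1/p_2$, with one coefficient of $p_2$ equal to $1$. Then $p_2$ divides $\delta_jp_2$, which forces $\delta_jp_2=0$ and then $\delta_jp_1=0$. It follows that $\mathcal C$ is algebraic over $\mathsf R(\tau)$.

The polynomial $f=|Y-P|^2=\ell^2$ is a translate of a rank-three quadratic form, so it is irreducible in $\mathcal K[\tau]$. Suppose $\ell\in\mathcal K\mathcal C$. In an algebraic closure of $\Omega$, choose a finite Galois extension $\mathcal C_0$ of $\mathsf R(\tau)$ with $\ell\in\mathcal K\mathcal C_0$.

An element of $\mathcal K(\tau)$ that is algebraic over $\mathsf R(\tau)$ is killed by the $\delta_j$. So $\mathcal C_0\cap\mathcal K(\tau)=\mathsf R(\tau)$, and restriction identifies the Galois groups of $\mathcal K\mathcal C_0/\mathcal K(\tau)$ and $\mathcal C_0/\mathsf R(\tau)$. The quadratic extension $\mathcal K(\tau)(\ell)$ thus equals $\mathcal K(\tau)(\sqrt p)$ for some nonzero $p\in\mathsf R[\tau]$.

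Then $pf$ is a square in $\mathcal K[\tau]$, so $p=f^ep_0$ with $e\ge1$ and $f\nmid p_0$. From $\delta_1p=0$ we obtain

$$e\,p_0\,\delta_1f+f\,\delta_1p_0=0.$$

Thus $f$ divides $\delta_1f=2(Y-P)\cdot\partial_1Y$, which has degree one in $P$. This is a contradiction.

Since $\ell^2,\ell'^2\in\mathcal K\mathcal C$, there is consequently an automorphism $\sigma$ of $\mathcal K\mathcal C(\ell,\ell')$ that fixes $\mathcal K\mathcal C$ and satisfies $\sigma\ell=-\ell$ and $\sigma\ell'=\pm\ell'$.

**Step 4. The calibration.** Subtract from Eqn. (12) its image under $\sigma$:

$$\kappa u\Big(\frac1D-\frac1{\sigma D}\Big)=\rho w\Big(\frac1{D'}-\frac1{\sigma D'}\Big).$$

We have $\sigma D\neq D$. Also $u\neq0$, since $Y\ne0$ and the coordinates of $P$ are independent over $\mathcal K$. So the left side is nonzero. Hence $\sigma\ell'=-\ell'$, and both $w$ and $b$ are multiples of $u$.

In particular, $b\cdot P=0$ and $(b\times P)\cdot Y=0$. Applying $\delta_j$ to the latter gives $(b\times P)\cdot\partial_jY=0$. The vectors $P,\partial_1Y,\partial_2Y$ form a basis, because their determinant is a nonzero linear polynomial in $P$ over $\mathcal K$. So $b\times P=0$, whence $b=0$:

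$$\kappa D'u=\rho Dw. \tag{13}$$

Next, $w\cdot(Y\times P)=0$ gives an identity in the polynomial ring $\mathcal K[P]$:

$$q\,\det(W,Y,P)=(W\cdot P)\,\det(QP,Y,P).$$

The quadratic $q$ is irreducible and $W\ne0$. Thus $\det(QP,Y,P)=\gamma q$ for some $\gamma\in\mathcal K$. Substituting $P=Y$ gives $\gamma|HY|^2=0$. A sum of squares of series over $\mathsf R$, not all zero, is nonzero, so $\gamma=0$. Consequently $W=\lambda Y$ for some nonzero $\lambda\in\mathcal K$, and

$$Y\cdot(\zeta\times Q\zeta)=0\qquad\text{for all }\zeta\in\mathsf R^3 .$$

Suppose $Q$ is not scalar. Choose an orthonormal eigenbasis $\zeta_1,\zeta_2,\zeta_3$ in which $\zeta_1$ has a simple eigenvalue. Taking $\zeta=\zeta_1+\zeta_2$ and $\zeta=\zeta_1+\zeta_3$ shows that $Y$ lies on the fixed line spanned by $\zeta_1$. This contradicts Eqn. (3).

So $Q$ is scalar. Since $H$ is upper triangular with positive diagonal and $H_{33}=1$, we get $H=I$. Thus $A'=A$, $Y'=\lambda Y$ and $P'=\rho P$.

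**Step 5. The scale and the index.** Now $w=\lambda u$ and $r'=\rho r$, so Eqn. (13) becomes

$$\kappa\Big(\frac{r\ell'}{n'}+\rho r^2-\lambda\,Y\cdot P\Big)=\lambda\Big(\frac{r\ell}{n}+r^2-Y\cdot P\Big).$$

Its even and odd parts under $\sigma$ give

$$\frac{\kappa\rho r^2}{\lambda}=r^2+(\kappa-1)\,Y\cdot P,\qquad\frac{\kappa\ell'}{n'}=\frac{\lambda\ell}{n}. \tag{14}$$

Choose $(\beta_1,\beta_2)\in\mathcal K^2\setminus\{0\}$ with $\sum_j\beta_j\partial_j\lambda=0$. Applying $\sum_j\beta_j\delta_j$ to the first equation gives

$$(\kappa-1)\Big(\sum_j\beta_j\partial_jY\Big)\cdot P=0 .$$

The vector in parentheses is a nonzero element of $\mathcal K^3$, so its product with $P$ is nonzero. Hence $\kappa=1$, and Eqn. (14) gives $\rho=\lambda$. This element lies in $\mathcal K\cap\mathcal C=\mathsf R$, and it is positive because $\rho=z'/z$. Finally $\ell'=\lambda\ell$, so the second equation gives $n'=n$. □

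## Appendix B: Proof of Theorem 3

Take $s_0=0$ and use world coordinates, with scene $Y$ and camera centers $O_i$. The cameras and data fix the unit ray directions $e_i(s)$. We seek a scene $Y'$ and interfaces $P_i'=O_i+r_i'e_i$. Snell's law is

$$\partial_jr_i'=G_{ij}(s,r_i',Y'),\qquad G_{ij}=-r_i'\,\frac{N_i'\cdot\partial_je_i}{N_i'\cdot e_i}. \tag{15}$$

Its compatibility condition is

$$\nabla_YG_{i2}\cdot\partial_1Y'-\nabla_YG_{i1}\cdot\partial_2Y'+\partial_{s_1}G_{i2}-\partial_{s_2}G_{i1}+G_{i1}\partial_rG_{i2}-G_{i2}\partial_rG_{i1}=0. \tag{16}$$

At the true solution, differentiation gives $\nabla_YG_{i2}=-c_i/(N_i\cdot e_i)$. Here $c_i$ is $-n_i/\ell_i$ times the projection of $\partial_2P_i$ onto $v_i^\perp$. It is characterized by

$$c_i\cdot v_i=0,\qquad c_i\cdot\partial_jY=S^{(i)}_{j2}\quad(j=1,2).$$

Let $\Bbbk'$ be generated over $\Bbbk$ by the 1-jets of the $L_i$ at $0$. By Lemma 1(b,c) and genericity, the numbers $S^{(i)}_{j2}(0)$ are algebraically independent over $\Bbbk'$.

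Suppose $k=3$. Express the $c_i$ in the frame $\partial_1Y,\partial_2Y,\partial_1Y\times\partial_2Y$, which removes the camera poses. Their determinant at $0$ is a polynomial in the six numbers $S^{(i)}_{j2}(0)$, with coefficients algebraic over $\Bbbk'$. As these numbers vary, each $c_i$ ranges over $v_i^\perp$. Eqn. (5) and genericity give $v_1\ne\pm v_2$, so the polynomial is nonzero. Hence $c_1,c_2,c_3$ are independent at $0$.

For $k=2$, restrict $Y'$ to the plane of the scene. The relevant matrix is then $(S^{(i)}_{j2}(0))_{i,j}$, which is invertible.

In both cases Eqn. (16) can be solved for $\partial_1Y'$. Together with Eqn. (15) for $j=1$, it forms an analytic Cauchy–Kovalevskaya system. Prescribe for $Y'(0,s_2)$ any analytic curve with the same value and first derivative as $Y(0,s_2)$ at zero, lying in the plane when $k=2$. Obtain $r_i'(0,s_2)$ from Eqn. (15) for $j=2$, with $r'_i(0)=r_i(0)$. The system has an analytic solution near $0$.

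The residual $E_i=\partial_2r_i'-G_{i2}$ vanishes on $s_1=0$. By Eqn. (16), it satisfies $\partial_1E_i=(\partial_rG_{i1})E_i$, so it vanishes near $0$. Snell's law therefore holds. The solution has the same 1-jet as the true configuration, so Eqn. (3) also holds near $0$.

An orientation-preserving similarity between two of these scenes fixes $Y(0)$ and the vectors $\partial_1Y(0),\partial_2Y(0)$. It is thus the identity. Distinct germs of initial curves therefore give inequivalent scenes. □

## Appendix C: Proof of Theorem 5

Fix $m\ge2$, and let $M=\binom{m+2}{2}$ be the number of entries in a scalar $m$-jet.

**The jets of the water are nondegenerate.** Let $(\xi_j,t_j)$, $j=1,\dots,k$, be distinct. Suppose that $\sum_jp_j(\nabla)h(\xi_j,t_j)$ has variance zero for some polynomials $p_j$. The two initial fields are independent and have positive spectral densities. Hence both

$$\sum_jp_j(\mathrm i\omega)e^{\mathrm i\omega\cdot\xi_j}\cos(c|\omega|t_j)\qquad\text{and}\qquad\sum_jp_j(\mathrm i\omega)e^{\mathrm i\omega\cdot\xi_j}\sin(c|\omega|t_j)$$

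vanish for all $\omega\in\mathbb R^2$. So does $\sum_jp_j(\mathrm i\omega)e^{\mathrm i(\omega\cdot\xi_j+c|\omega|t_j)}$.

For all but finitely many unit vectors $\hat\omega$, the numbers $\hat\omega\cdot\xi_j+ct_j$ are distinct. Exponentials with distinct frequencies are linearly independent over polynomials. Each $p_j(\mathrm i\omega)$ therefore vanishes along all those rays, so $p_j=0$.

Thus the vector $J(\xi_1,\dots,\xi_k)\in\mathbb R^{kM}$ of spatial $m$-jets is a nondegenerate Gaussian wherever the space-time points are distinct. Its density is locally bounded there. Its sample paths are smooth, because all spectral moments are finite.

**A nongeneric point forces a small transcendence degree.** Fix $s_0\in U\cap\mathbb Q^2$. Let $\Bbbk_1$ be the countable, nonrandom field generated by $\Bbbk$ and the camera poses. Let $\Bbbk_2$ be generated over $\Bbbk_1$ by the $m$-jets of the $L_i$ at $s_0$.

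By Lemma 1(c), $P_i(s_0)$ is a nonsingular solution of algebraic equations over $\Bbbk_2$, and so is algebraic over $\Bbbk_2$. Implicit differentiation shows the same for the $(m-1)$-jets of $P_i$ and $N_i$.

In world coordinates, $P_i=(\xi_i(s),h(\xi_i(s),t_i))$, where $\xi_i$ is a local diffeomorphism. The slope $\nabla h(\xi_i(s),t_i)$ is a rational function of $N_i$. By the chain rule, all entries of $(\xi,J(\xi))$ at $\xi=(\xi_i(s_0))_i$ are algebraic over $\Bbbk_2$.

If the $m$-jets of the $L_i$ are algebraically dependent over $\Bbbk$, this point has transcendence degree less than $kM$ over $\Bbbk_1$. It then lies on a real algebraic set of dimension less than $kM$ defined over $\Bbbk_1$. There are only countably many such sets.

**These sets are almost surely avoided.** Restrict such a set to distinct space-time points. It is a countable union of smooth images $\vartheta\mapsto(\xi(\vartheta),\zeta(\vartheta))$ of open subsets of $\mathbb R^d$, with $d<kM$.

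By Bulinskaya's lemma [2, Prop. 6.11], a $C^1$ random field from $\mathbb R^d$ to a space of higher dimension almost surely has no zero, provided its densities are locally bounded. Apply this to $J(\xi(\vartheta))-\zeta(\vartheta)$.

A countable union over these images, over $m$ and over $s_0$ shows that, almost surely, every rational point of every configuration in the theorem is generic. Such points are dense. □
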